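\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofsketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dpref}{\delta_{\mathrm{pref}}}
\newcommand{\ddist}{\delta_{\mathrm{dist}}}
\newcommand{\Lpref}{\mathcal{L}_{\mathrm{pref}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Performance Bounds for Predictive Preference Learning,\\
and a Barrier for Every Fixed Pairwise Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from human interventions turns an expert's corrections into training data for an agent. Predictive Preference Learning (PPL) copies each correction to predicted future states and fits a pairwise loss there. Cai, Peng and Zhou bound its performance gap through an optimization error $\epsilon$, a label error $\dpref$ and a distribution shift $\ddist$, but do not determine which terms are necessary. We find the worst-case normalized gap, within a factor of $12$, for every loss scale $\beta$, every bound $M$ on log-probability ratios and all nonnegative error budgets. It is
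\[
\min\Big\{\omega,\ \sqrt{\epsilon/\beta+M\dpref}+\beta M+\omega\,\ddist\Big\},
\qquad \omega=\tanh(M/2).
\]
At $\epsilon=0$ and with $\beta$ tuned, this improves the dependence on label error from $\dpref^{1/4}$ to $\dpref^{1/2}$. We then prove that no fixed pairwise loss admits a guarantee of this kind with a term of smaller order than $\sqrt{M\dpref}$. Finally, we give an update that uses the same human feedback and passes this barrier. With $N$ candidate policies that include the expert, and $K$ human actions, its gap is at most the average label error plus the average distribution shift plus $O(\sqrt{\log N/K})$. It needs no bound on probability ratios, and the coefficient $1$ on each error is optimal.
\end{abstract}

\section{Introduction}

Interactive Imitation Learning (IIL) lets an expert correct an agent in the states that the agent itself reaches~\cite{dagger,hgdagger}. Human corrections are expensive, so it is attractive to use each of them more than once. Predictive Preference Learning (PPL), introduced by Cai, Peng and Zhou~\cite{ppl}, does so with a trajectory predictor. When the human overrides the agent, PPL records a preference for the human's action at the current state and at $L$ predicted states. A larger $L$ covers more states, but the copied labels become less accurate.

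The main theorem of~\cite{ppl} describes this tradeoff by bounding the performance gap in terms of optimization error, label error and distribution shift. It leaves three questions open. First, the bound has a remainder of order $\sqrt\beta M$ even with perfect data, and reducing $\beta$ inflates the label term $\sqrt{\dpref/\beta}$. What is the true dependence on these parameters? Second, the theorem needs a bound $M$ on log-probability ratios, which excludes Gaussian and deterministic policies. Could another preference loss avoid it? Third, label error costs much more than distribution shift in the bound. Must every learner pay this price?

In this work, we answer all three questions. Our contributions are the following.
\begin{enumerate}
\item We improve the PPL bound under its original assumptions and prove a matching lower bound in all five parameters (Thm.~\ref{thm:sharp}). With perfect data, the worst-case gap is $(1+o(1))\beta M/4$ as $\beta\to0$.
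\item We show that the term $\sqrt{M\dpref}$ is necessary for every fixed pairwise loss (Thm.~\ref{thm:barrier}). Thus the PPL loss with small $\beta$ is optimal in this family, and no member of the family can dispense with $M$.
\item We introduce Median-PPL, whose gap is linear in label error and free of $M$ (Thm.~\ref{thm:median}). A lower bound for all learners shows that its coefficients on label error and distribution shift are exact (Thm.~\ref{thm:minimax}).
\end{enumerate}

\section{Related Work}

\paragraph{Learning from Human Involvement.}
DAgger~\cite{dagger} reduces imitation to online learning on the agent's own states, and HG-DAgger~\cite{hgdagger} lets the human decide when to take over. Foster et al.~\cite{foster} give sharp guarantees for log-loss imitation with correct labels. Rohatgi et al.~\cite{rohatgi} treat misspecification in Hellinger distance and prove a barrier, in terms of the task horizon, for objectives that sum per-step losses. A total variation error $\delta$ can be a Hellinger error of order $\sqrt\delta$, so their upper bounds do not directly give linear dependence on $\delta$. Sriraman et al.~\cite{sriraman} and Lee et al.~\cite{lee} recover a clean expert from noisy labels, using knowledge of the noise or determinism of the expert. In contrast, we allow a stochastic expert and unknown, state-dependent label errors, for which exact recovery is impossible. The closest result to ours is Theorem~4.1 of~\cite{ppl}, and we know of no later improvement of it. Our first upper bound keeps its division into three error terms.

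\paragraph{Preference-Based RL.}
DPO~\cite{dpo}, IPO~\cite{ipo}, SLiC-HF~\cite{slic}, CPO~\cite{cpo} and SimPO~\cite{simpo} train a policy with a loss on pairs of actions. PPL uses the CPO loss. The minimizer of a logistic loss with expert positives and model negatives is a density ratio, as used in self-play fine-tuning~\cite{spin}. We use this computation to exhibit the bias of PPL. Haghtalab et al.~\cite{haghtalab} study losses whose excess risk controls $\ell_1$ distance. Our barrier concerns the analogous property for pairs with corrupted labels, and places no structural condition on the loss.

\paragraph{Robust Distribution Learning.}
Tests based on the sets where one density exceeds another give estimators that are robust in total variation~\cite{yatracos}. Bousquet, Kane and Moran~\cite{bkm} and Bousquet et al.~\cite{bbekm} obtain the optimal approximation factor from independent samples of one distribution. We borrow their goal of being as close to every candidate as the data distribution is, and their duality between weighted distances and tests. The description of $\ell_1$ medians by order statistics is familiar from budget aggregation~\cite{budget}. Choosing a prediction that cancels a mixture of tests is the idea of defensive forecasting~\cite{defensive}. Median-PPL combines these ideas state by state, which lets it handle dependent batches and state distributions that change with the policy.

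\section{Problem Formulation}\label{sec:setup}

We consider a Markov decision process with standard Borel state and action spaces $\mathcal S,\mathcal A$, a bounded reward $r$, a discount $\gamma\in(0,1)$ and an initial distribution $d_0$. Policies have jointly measurable densities with respect to a fixed $\sigma$-finite measure on $\mathcal A$. We write $J(\pi)$ for the discounted return and $d_\pi$ for the normalized discounted state distribution. The human policy is $\pi_h$, its Q-function is $Q^*$, and the novice policy is $\pi_n$. The learner never observes rewards.

\textbf{Assumptions.} The two assumptions of~\cite{ppl} are that, for all $s,a,a'$,
\begin{align}
|Q^*(s,a)-Q^*(s,a')|&\le U, \tag{U}\label{as:U}\\
|\log\pi(a\mid s)-\log\pi(a'\mid s)|&\le M\quad\text{for }\pi\in\{\pi_h,\pi_n\}, \tag{M}\label{as:M}
\end{align}
where $U,M>0$. We state our results for the \emph{normalized gap}
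\[
\Delta(\pi)=\frac{1-\gamma}{U}\big(J(\pi_h)-J(\pi)\big).
\]

\textbf{Preference Alignment.} Suppose the human replaces an action $a_n$ by $a_h$ at a state $\tilde s_0$. PPL predicts the states $\tilde s_1,\dots,\tilde s_L$ that would follow from repeating $a_n$, and stores the triples $(\tilde s_i,a_h,a_n)$. We represent the data by a distribution $\nu$ on triples $(s,a^+,a^-)$. The uniform distribution on a finite buffer, used in~\cite{ppl}, is a special case. With the sigmoid $\sigma$ and $\ell(x)=-\log\sigma(x)$, the preference loss at scale $\beta>0$ is
\[
\Lpref(\pi)=\E_{\nu}\,\ell\big(\beta\log\pi(a^+\mid s)-\beta\log\pi(a^-\mid s)\big).
\]

\textbf{Error Terms.} Let $d_{\mathrm{pref}}$ be the state marginal of $\nu$ and $\rho^s$ its conditional law of $(a^+,a^-)$. With $\TV(P,Q)=\frac12\|P-Q\|_1$, the three errors are
\begin{gather*}
\epsilon=\Lpref(\pi_n)-\Lpref(\pi_h),\qquad
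\ddist=\TV(d_{\pi_n},d_{\mathrm{pref}}),\\
\dpref=\E_{s\sim d_{\mathrm{pref}}}\TV\big(\rho^s,\ \pi_h(\cdot\mid s)\otimes\pi_n(\cdot\mid s)\big).
\end{gather*}
The formal version of Theorem~4.1 of~\cite{ppl} states that, under \eqref{as:U} and \eqref{as:M},
\begin{equation}\label{eq:old}
\Delta(\pi_n)\le\sqrt{\frac{\epsilon+4(\beta M+\log2)\dpref}{2\beta}+\frac{\beta M^2}{8}}+2\ddist .
\end{equation}

\section{Method}

\subsection{Median Predictive Preference Learning (Median-PPL)}\label{sec:method}

Median-PPL keeps the human interface and the trajectory predictor of PPL, and changes the policy update. Training has $K$ rounds. In round $k$, the agent deploys a policy $\hat\pi_k$ and receives a nonempty finite batch $B_k$ of pairs $(s,a^+)$. In PPL, a batch consists of one human action attached to the states $\tilde s_0,\dots,\tilde s_L$. We allow arbitrary dependence within a batch and on earlier rounds.

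The learner maintains positive weights $w_{k,j}$, summing to one, on a class $\Pi=\{\pi^1,\dots,\pi^N\}$ with $N\ge2$. At each state, it takes a weighted quantile of the numbers $\pi^j(a\mid s)$. The quantile level is common to all actions and is chosen so that the result $\hat\pi_k(\cdot\mid s)$ integrates to one. Lem.~\ref{lem:median} gives the construction. It also supplies tests $f_{k,j}(s,a)\in[0,1]$ such that
\begin{gather}
\E_{a\sim\pi^j(\cdot\mid s)}f_{k,j}(s,a)-\E_{a\sim\hat\pi_k(\cdot\mid s)}f_{k,j}(s,a)
=\TV\big(\pi^j(\cdot\mid s),\hat\pi_k(\cdot\mid s)\big),\label{eq:witness}\\
\sum_jw_{k,j}f_{k,j}(s,a)\ \text{ does not depend on }a.\label{eq:balance}
\end{gather}
These identities imply that $\hat\pi_k(\cdot\mid s)$ minimizes the weighted sum of total variation distances to the candidates, which explains the name.

For each $(s,a^+)\in B_k$, the learner draws a fresh negative $a^-\sim\hat\pi_k(\cdot\mid s)$. This needs no human input. It then updates
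\begin{equation}\label{eq:update}
g_{k,j}=\frac1{|B_k|}\sum_{(s,a^+)\in B_k}\big[f_{k,j}(s,a^+)-f_{k,j}(s,a^-)\big],
\qquad w_{k+1,j}\propto w_{k,j}e^{\eta g_{k,j}} .
\end{equation}
The output $\hat\pi$ picks one of $\hat\pi_1,\dots,\hat\pi_K$ uniformly at the start of an episode and follows it. Alg.~\ref{alg} lists the steps.

\subsection{Analysis}\label{sec:analysis}

We first determine what the original loss guarantees. Fix $\beta$ and $M$, and let $\omega=\tanh(M/2)$. For budgets $\epsilon\ge0$ and $\dpref,\ddist\in[0,1]$, let $\Gamma(\epsilon,\dpref,\ddist)$ be the supremum of $\Delta(\pi_n)$ over all instances that satisfy \eqref{as:U} and \eqref{as:M} and whose three errors are at most these budgets.

\begin{theorem}[Sharp Bound for PPL]\label{thm:sharp}
Let $\beta,M>0$.
\begin{enumerate}
\item[(a)] Every instance satisfying \eqref{as:U} and \eqref{as:M} has
\[
\Delta(\pi_n)\le\min\Big\{\omega,\ \sqrt{\Big(\frac{\epsilon}{2\beta}+M\dpref\Big)_+}+\frac34\beta M+\omega\,\ddist\Big\}.
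\]
\item[(b)] For all budgets, $R/12\le\Gamma(\epsilon,\dpref,\ddist)\le R$, where
\[
R=\min\Big\{\omega,\ \sqrt{\epsilon/\beta+M\dpref}+\beta M+\omega\,\ddist\Big\}.
\]
\item[(c)] With all budgets zero,
\[
\tanh\frac{\beta M}{4(1+\beta)}\le\Gamma(0,0,0)\le\frac{\beta M}{4\big(1-\tanh(\beta M/2)\big)} .
\]
The lower bound holds even if $\pi_n$ must minimize $\Lpref$ over all positive policies.
\end{enumerate}
\end{theorem}

Compared with Eq.~\eqref{eq:old}, the term $\sqrt{\dpref/\beta}$ disappears and the remainder falls from order $\sqrt\beta M$ to order $\beta M$. For example, take $\epsilon=\ddist=0$. The right side of Eq.~\eqref{eq:old} is then at least $(M^2\dpref\log2)^{1/4}$ for every $\beta$. Part (a) gives $\frac74\sqrt{M\dpref}$ whenever $\beta\le\sqrt{\dpref/M}$. Part (c) shows that the remainder cannot be dropped at any fixed $\beta$. The reason is that, with correct labels and its own negatives, an exact minimizer of $\Lpref$ is proportional to $\pi_h^{1/(1+\beta)}$. The proof is in Appendix~\ref{app:sharp}.

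Next we ask whether another loss can do better. A \emph{fixed pairwise loss} is any real-valued function $\phi(s,q,a^+,a^-)$, where $q$ is a fully supported action distribution. It defines
\[
\mathcal L_\phi(\pi)=\E_\nu\,\phi\big(s,\pi(\cdot\mid s),a^+,a^-\big).
\]
We require no convexity, continuity or boundedness. The definition covers CPO, SimPO and SLiC-HF, as well as DPO and IPO with a fixed reference policy. It also allows cloning or entropy terms evaluated on the same triples.

\begin{theorem}[Barrier for Every Fixed Pairwise Loss]\label{thm:barrier}
For every $M>0$ and $\delta\in(0,1/2]$, there are a finite action set and a finite class $\Pi$ of policies on two states with the following property. For every fixed pairwise loss $\phi$, some instance with $\pi_h,\pi_n\in\Pi$ satisfies \eqref{as:U}, \eqref{as:M} and
\[
\ddist=0,\qquad\dpref\le\delta,\qquad\mathcal L_\phi(\pi_n)\le\mathcal L_\phi(\pi_h),
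\qquad\Delta(\pi_n)\ge\tfrac18\min\big\{\omega,\sqrt{M\delta}\big\}.
\]
\end{theorem}

Thus matching the expert's loss never certifies a gap of smaller order than the one PPL attains with small $\beta$. This holds even if the loss is designed with knowledge of $M$, $\delta$ and $\Pi$. Taking $M=1/\delta$ gives a gap above $1/11$ with arbitrarily small label error. Assumption \eqref{as:M} therefore cannot be removed by changing the loss. The proof is in Appendix~\ref{app:barrier}.

Median-PPL is outside this family because its tests depend on the current policy. To state its guarantee, condition on the history before round $k$ and consider a uniformly chosen element of $B_k$. Let $d_k$ be the law of its state and $\tilde\pi_k(\cdot\mid s)$ the conditional law of its label. Write $D_k(\pi,\pi')=\E_{s\sim d_k}\TV(\pi(\cdot\mid s),\pi'(\cdot\mid s))$, and define
\[
\bar\delta_+=\frac1K\sum_kD_k(\tilde\pi_k,\pi_h),\qquad
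\bar\delta_{\mathrm{dist}}=\frac1K\sum_k\TV(d_{\hat\pi_k},d_k),\qquad
\alpha=\min_j\frac1K\sum_kD_k(\pi^j,\pi_h).
\]
The label error $\bar\delta_+$ involves only the positive actions. Taking a marginal does not increase total variation, so $\bar\delta_+$ is at most the average $\dpref$ of these laws, whichever negatives are attached. The approximation error $\alpha$ is zero if $\pi_h\in\Pi$.

\begin{theorem}[Linear Dependence on Label Error]\label{thm:median}
Assume only \eqref{as:U}, and set $\eta=\sqrt{2\log N/K}$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, Median-PPL satisfies
\[
\Delta(\hat\pi)\le\bar\delta_++\bar\delta_{\mathrm{dist}}+2\alpha+3\sqrt{\frac{\log(N/\zeta)}{K}} .
\]
If $\pi_h\in\Pi$, then also $\E\Delta(\hat\pi)\le\E[\bar\delta_++\bar\delta_{\mathrm{dist}}]+\sqrt{2\log N/K}$.
\end{theorem}

The algorithm does not need to know any of the errors. They refer to the laws that generate the data, and sampling error is accounted for by the last term. This matters in continuous state spaces, where every finite buffer has $\ddist=1$ if $d_{\pi_n}$ has no atoms.

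The theorem also gives an explicit cost for the preference horizon. Suppose that, given the history and $\tilde s_0,\dots,\tilde s_L$, the human action has law $\pi_h(\cdot\mid\tilde s_0)$. Suppose also that $\TV(\pi_h(\cdot\mid\tilde s_i),\pi_h(\cdot\mid\tilde s_0))\le\kappa i$. Convexity of total variation gives $\bar\delta_+\le\kappa L/2$. Each additional predicted state then adds $\kappa/2$ to the bound on the label term, to be weighed against the reduction in $\bar\delta_{\mathrm{dist}}$.

\begin{theorem}[Lower Bound for Every Learner]\label{thm:minimax}
Let $N\ge2$, $K\ge1$ and $\delta_1,\delta_2\ge0$ with $\delta=\delta_1+\delta_2\le1$. There are $N$ instances with common dynamics, each satisfying \eqref{as:U}, $\bar\delta_+=\delta_1$ and $\bar\delta_{\mathrm{dist}}=\delta_2$, whose experts form a class $\Pi$ with the following property. Every learner that knows $\Pi$ and the dynamics, observes $K$ batches, and outputs a policy or a mixture of policies $\hat\pi$ has, on one of these instances,
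\[
\E\Delta(\hat\pi)\ge\delta_1+\delta_2+(1-\delta)\min\Big\{\frac12,\sqrt{\frac{\log N}{8K}}\Big\}-N^{-1/4}.
\]
\end{theorem}

Letting $N\to\infty$ with $\log N/K\to0$ shows that neither coefficient $1$ in Thm.~\ref{thm:median} can be reduced. For $\delta\le1/2$, $K\ge13$ and $K^4\le N\le e^{2K}$, the two theorems identify the minimax expected gap as
\[
\delta_1+\delta_2+\Theta\big(\sqrt{\log N/K}\big).
\]
Their proofs are in Appendices~\ref{app:median} and~\ref{app:minimax}.

\subsection{Implementation Details}

\textbf{Computing the Median.} For a finite action set, one sorts the $N$ candidate probabilities of each action and sweeps through the resulting quantile breakpoints. This takes $O(N|\mathcal A|\log(N|\mathcal A|))$ operations per state. For continuous actions, choosing the quantile level requires integration over $\mathcal A$.

\textbf{Infinite Classes.} Suppose the expert lies in a class that has a finite $\alpha_0$-net in the distance $\sup_s\TV$. Running Median-PPL on the net gives $\alpha\le\alpha_0$. This applies to Gaussian policies with a fixed nonsingular covariance and means that are uniformly Lipschitz in a bounded $d$-dimensional parameter. There, $\alpha_0=1/K$ needs $\log N=O(d\log K)$, with a constant depending on the class.

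\section{Conclusion}

We have determined the worst-case guarantee of the PPL preference loss in all of its parameters. Its dependence on label error, $\sqrt{M\dpref}$, is the best that any fixed pairwise loss can certify. The same feedback supports a bound that is linear in label error and free of $M$ once the tests adapt to the current policy.

\paragraph{Limitations.}
This work is theoretical. Median-PPL enumerates its class and returns a mixture, and we give no efficient version for neural policies. Like Eq.~\eqref{eq:old}, Thms.~\ref{thm:sharp} and~\ref{thm:barrier} concern the preference data alone and do not account for a separate buffer of correct demonstrations. Our lower bounds range over all data within the error budgets, and some use large action sets. A particular task or predictor may be more favorable.

\begin{thebibliography}{99}\small
\bibitem{ppl} H.~Cai, Z.~Peng, B.~Zhou. Predictive preference learning from human interventions. \emph{NeurIPS}, 2025. arXiv:2510.01545.
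\bibitem{dagger} S.~Ross, G.~Gordon, J.~A.~Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.
\bibitem{hgdagger} M.~Kelly, C.~Sidrane, K.~Driggs-Campbell, M.~Kochenderfer. HG-DAgger: Interactive imitation learning with human experts. \emph{ICRA}, 2019.
\bibitem{foster} D.~Foster, A.~Block, D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
\bibitem{rohatgi} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, D.~Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
\bibitem{sriraman} V.~Sriraman, P.~Liu, D.~Hsu, A.~Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
\bibitem{lee} D.~Lee, H.~Gil, S.~Kang. The price of noise in online imitation learning. arXiv:2612.38141, 2026.
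\bibitem{dpo} R.~Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem{ipo} M.~G.~Azar et al. A general theoretical paradigm to understand learning from human preferences. \emph{AISTATS}, 2024.
\bibitem{slic} Y.~Zhao et al. SLiC-HF: Sequence likelihood calibration with human feedback. arXiv:2305.10425, 2023.
\bibitem{cpo} H.~Xu et al. Contrastive preference optimization: Pushing the boundaries of LLM performance in machine translation. \emph{ICML}, 2024.
\bibitem{simpo} Y.~Meng, M.~Xia, D.~Chen. SimPO: Simple preference optimization with a reference-free reward. \emph{NeurIPS}, 2024.
\bibitem{spin} Z.~Chen, Y.~Deng, H.~Yuan, K.~Ji, Q.~Gu. Self-play fine-tuning converts weak language models to strong language models. arXiv:2401.01335, 2024.
\bibitem{haghtalab} N.~Haghtalab, C.~Musco, B.~Waggoner. Toward a characterization of loss functions for distribution learning. arXiv:1906.02652, 2019.
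\bibitem{yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 1985.
\bibitem{bkm} O.~Bousquet, D.~Kane, S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.
\bibitem{bbekm} O.~Bousquet, M.~Braverman, K.~Efremenko, G.~Kol, S.~Moran. Statistically near-optimal hypothesis selection. arXiv:2108.07880, 2021.
\bibitem{budget} R.~Freeman, D.~Pennock, D.~Peters, J.~Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 2021.
\bibitem{defensive} V.~Vovk, A.~Takemura, G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{stein} C.~Stein. \emph{Approximate Computation of Expectations}. IMS, 1986.
\bibitem{kakade} S.~Kakade, J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{plg} N.~Cesa-Bianchi, G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
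\end{thebibliography}

\appendix

\section{Algorithm}

Alg.~\ref{alg} collects the steps described in Sec.~\ref{sec:method}.

\begin{algorithm}[H]
\caption{Median Predictive Preference Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\Pi$ of size $N$, number of rounds $K$, preference horizon $L$.
\STATE Set $w_{1,j}=1/N$ for all $j$, and $\eta=\sqrt{2\log N/K}$.
\FOR{$k=1,\dots,K$}
\STATE Define $\hat\pi_k$ and $f_{k,j}$ by applying Lem.~\ref{lem:median} at each state, with weights $w_{k,j}$.
\STATE Run $\hat\pi_k$ until the human supplies an action $a_h$ at a state $\tilde s_0$.
\STATE Predict $\tilde s_1,\dots,\tilde s_L$ and form the batch $B_k=((\tilde s_i,a_h))_{i=0}^L$.
\STATE Draw a fresh negative from $\hat\pi_k(\cdot\mid\tilde s_i)$ for each $i$.
\STATE Update the weights by Eq.~\eqref{eq:update}.
\ENDFOR
\STATE \textbf{Output:} the uniform mixture $\hat\pi$ of $\hat\pi_1,\dots,\hat\pi_K$.
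\end{algorithmic}
\end{algorithm}

\section{Notations}\label{app:notation}

We write $\osc f=\sup f-\inf f$. At a fixed state, $p$ denotes the human's action density and $q$ the novice's. For a pair of actions $(a,b)$, let
\[
u=\log\frac{p(a)}{p(b)},\qquad v=\log\frac{q(a)}{q(b)},\qquad
z=u-v=\log\frac{p(a)q(b)}{q(a)p(b)} .
\]
The novice's excess loss on ideal pairs is
\[
G(p,q)=\E_{a\sim p,\,b\sim q}\big[\ell(\beta v)-\ell(\beta u)\big].
\]
The function $\ell$ is convex and decreasing, with $\ell(-x)-\ell(x)=x$ and $-\ell'(x)=\frac12(1-\tanh(x/2))$.

An \emph{absorbing instance} has finite state and action sets, and every action leaves the state unchanged. Then $d_\pi=d_0$ for every policy, and $Q^*(s,a)-Q^*(s,a')=r(s,a)-r(s,a')$. Unless stated otherwise, its reward is $r(s,a)=U\,\mathbb I[\pi_h(a\mid s)>\pi_n(a\mid s)]$. With this reward, \eqref{as:U} holds and
\begin{equation}\label{eq:absorb}
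\Delta(\pi_n)=\E_{s\sim d_0}\TV\big(\pi_h(\cdot\mid s),\pi_n(\cdot\mid s)\big).
\end{equation}
On finite spaces the three errors are continuous in $\nu$. The data in Appendices~\ref{app:sharp} and~\ref{app:barrier} can therefore be replaced by finite buffers with arbitrarily small changes in the errors.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
The upper bounds follow from Lems.~\ref{lem:diam}, \ref{lem:label} and~\ref{lem:opt}. The lower bounds follow from Lems.~\ref{lem:temper} and~\ref{lem:hard}.

Let $\bar T=\E_{s\sim d_{\mathrm{pref}}}\TV(\pi_h(\cdot\mid s),\pi_n(\cdot\mid s))$ and $\tau=\tanh(\beta M/2)$. Lems.~\ref{lem:diam} and~\ref{lem:shift} give
\begin{equation}\label{eq:step1}
\Delta(\pi_n)\le\min\{\omega,\ \bar T+\omega\ddist\}.
\end{equation}
Average Lem.~\ref{lem:opt} over $d_{\mathrm{pref}}$, apply Jensen's inequality to the square, and use Lem.~\ref{lem:label}. After division by $2\beta$,
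\begin{equation}\label{eq:quad}
(1-\tau)\bar T^2-\frac{\beta M}4\bar T\le\frac\epsilon{2\beta}+M\dpref=:A .
\end{equation}
Since $\tau\le\beta M/2$ and $\bar T\le1$, we obtain $\bar T^2-\frac34\beta M\bar T\le A$. Hence $\bar T\le\frac34\beta M+\sqrt{A_+}$. With Eq.~\eqref{eq:step1}, this proves (a) and the upper bound in (b). If $A\le0$, Eq.~\eqref{eq:quad} gives $\bar T\le\beta M/(4(1-\tau))$. Together with Lem.~\ref{lem:temper}, this proves (c).

For the lower bound in (b), put $x=\min\{\omega,\beta M\}$. Then $x\le\min\{1,M,\beta M\}$. Monotonicity of $\Gamma$ in the budgets and concavity of $\tanh$ on $[0,\infty)$ give
\[
\Gamma\ge\tanh\frac{\beta M}{4(1+\beta)}\ge\tanh\frac x8\ge x\tanh\frac18\ge\frac x9 .
\]
Combining this with Lem.~\ref{lem:hard},
\[
R\le\min\big\{\omega,\sqrt{\epsilon/\beta+M\dpref}\big\}+x+\omega\ddist\le(2+9+1)\Gamma .\qedhere
\]
\end{proof}

\begin{lemma}[Largest Distance Between the Policies]\label{lem:diam}
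If $\osc\log p\le M$ and $\osc\log q\le M$, then $\TV(p,q)\le\omega$.
\end{lemma}

\begin{proof}
Assume $\TV(p,q)>0$ and let $E=\{p>q\}$. Both $p(E)$ and $q(E)$ lie in $(0,1)$. Integrate $p(a)q(b)\le e^{2M}q(a)p(b)$ over $a\in E$ and $b\notin E$. This shows that the log-odds of $p(E)$ exceed those of $q(E)$ by at most $2M$. Therefore
\[
p(E)-q(E)\le\sup_x\,[\sigma(x+2M)-\sigma(x)]=\sigma(M)-\sigma(-M)=\omega .\qedhere
\]
\end{proof}

\begin{lemma}[Effect of Incorrect Pairs]\label{lem:label}
Under \eqref{as:M},
\[
\E_{s\sim d_{\mathrm{pref}}}G\big(\pi_h(\cdot\mid s),\pi_n(\cdot\mid s)\big)\le\epsilon+2\beta M\dpref .
\]
\end{lemma}

\begin{proof}
Both $\ell(\beta u)$ and $\ell(\beta v)$ lie in $[\ell(\beta M),\ell(-\beta M)]$, an interval of length $\beta M$. Their difference thus has oscillation at most $2\beta M$. Apply Lem.~\ref{lem:standard}(i) to $\rho^s$ and $p\otimes q$, and average over $s$.
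\end{proof}

\begin{lemma}[Excess Loss Controls Total Variation]\label{lem:opt}
Suppose $\osc\log p\le M$ and $\osc\log q\le M$. With $T=\TV(p,q)$ and $\tau=\tanh(\beta M/2)$,
\[
G(p,q)\ge2\beta(1-\tau)T^2-\tfrac12\beta^2MT .
\]
\end{lemma}

\begin{proofsketch}
We linearize the loss at the expert's margin, so that the error vanishes when $p=q$. The linear term splits into a nonnegative part, which gives a KL divergence, and a part that antisymmetry bounds by a multiple of $T$.
\end{proofsketch}

\begin{proof}
Unmarked expectations are over $(a,b)\sim p\otimes q$. Let $\theta(a,b)=\tanh(\beta u/2)$. This function is antisymmetric and satisfies $|\theta|\le\tau$. Convexity of $\ell$ gives $\ell(\beta v)-\ell(\beta u)\ge\frac\beta2(1-\theta)z$. Hence
\begin{equation}\label{eq:split}
\frac2\beta G(p,q)\ge\E\big[(1-\theta)(z-1+e^{-z})\big]+\E\big[(1-\theta)(1-e^{-z})\big].
\end{equation}
Multiplication by $e^{-z}$ changes $p\otimes q$ into $q\otimes p$, so $\E e^{-z}=1$. Pinsker's inequality gives $\E z=\KL(p\|q)+\KL(q\|p)\ge4T^2$. Since $z-1+e^{-z}\ge0$, the first term of Eq.~\eqref{eq:split} is at least $4(1-\tau)T^2$.

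The second term equals $-\E_{p\otimes q}\theta+\E_{q\otimes p}\theta=-2\E_{p\otimes q}\theta$. Let $\bar\theta(a)=\E_{b\sim q}\theta(a,b)$. Antisymmetry gives $\E_q\bar\theta=0$. Since $\tanh$ is $1$-Lipschitz, $\osc\bar\theta\le\frac\beta2\osc\log p\le\beta M/2$. By Lem.~\ref{lem:standard}(i),
\[
\E_{p\otimes q}\theta=\E_p\bar\theta-\E_q\bar\theta\le\tfrac12\beta MT .
\]
The second term is therefore at least $-\beta MT$, which proves the claim.
\end{proof}

\begin{lemma}[Exact Minimizers Are Biased]\label{lem:temper}
Let $p,q$ be positive distributions on a finite action set, and let the pairs have law $p\otimes q$. Then $q$ minimizes $\Lpref$ over positive distributions if and only if $q\propto p^{1/(1+\beta)}$. Such minimizers give $\Gamma(0,0,0)\ge\tanh\frac{\beta M}{4(1+\beta)}$.
\end{lemma}

\begin{proof}
For a candidate $\pi$, put $x_{ab}=\beta\log(\pi(a)/\pi(b))$. Its loss is
\[
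\frac12\sum_{a,b}\big[p(a)q(b)\,\ell(x_{ab})+q(a)p(b)\,\ell(-x_{ab})\big].
\]
Each summand is uniquely minimized at $x_{ab}=z(a,b)$. These equalities hold simultaneously exactly when $\pi\propto(p/q)^{1/\beta}$. This distribution equals $q$ exactly when $q\propto p^{1/(1+\beta)}$.

Now use one absorbing state, and split the actions into blocks of sizes $n_1$ and $n_2$. Let $p$ be proportional to $e^M$ on the first block and to $1$ on the second. Let $q\propto p^{1/(1+\beta)}$, and use ideal pairs. Then \eqref{as:M} holds, $\dpref=\ddist=0$ and $\epsilon\le0$.

Put $y=\beta M/(1+\beta)$. The log-odds of the first block are $M-\log(n_2/n_1)$ under $p$, and are smaller by $y$ under $q$. Choose integers such that $\log(n_2/n_1)\to M-y/2$. By Eq.~\eqref{eq:absorb}, the gap tends to $\sigma(y/2)-\sigma(-y/2)=\tanh(y/4)$.
\end{proof}

\begin{lemma}[Necessity of the Three Error Terms]\label{lem:hard}
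For all budgets,
\[
\Gamma\ge\tfrac12\min\big\{\omega,\sqrt{\epsilon/\beta+M\dpref}\big\}
\qquad\text{and}\qquad\Gamma\ge\omega\ddist .
\]
\end{lemma}

\begin{proof}
For $t\in[0,\omega]$, define distributions on two actions by
\[
p_t=\Big(\frac{1+t}2,\frac{1-t}2\Big),\qquad q_t=\Big(\frac{1-t}2,\frac{1+t}2\Big).
\]
Their distance is $t$, and their logarithms have oscillation $2\artanh t\le M$. Here $v=-u$, so the excess loss on a pair is exactly $\beta u$. It follows that $G(p_t,q_t)=2\beta t\artanh t$, which is at most $4\beta t^2$ when $t\le1/2$.

For the first claim, let $t$ be its right side. Use two absorbing states, with $d_0=d_{\mathrm{pref}}=(1-\dpref,\dpref)$. At the first, the policies are $(p_t,q_t)$ and the pairs are ideal. At the second, the policies are $(p_\omega,q_\omega)$ and the pair is always $(2,1)$, whose excess loss is $-\beta M$. The label error is at most $\dpref$. The optimization error is at most $4\beta t^2-\beta M\dpref\le\epsilon$. By Eq.~\eqref{eq:absorb}, the gap is at least $t$.

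For the second claim, take $d_0=(1-\ddist,\ddist)$ and $d_{\mathrm{pref}}=(1,0)$. Use $(p_0,q_0)$ with ideal pairs at the first state, and $(p_\omega,q_\omega)$ at the second. The other two errors vanish, and the gap is $\omega\ddist$.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

We construct a random pair of distributions that are far apart, although each is almost the conditional mean of the other. Every loss separates such a pair poorly, relative to its own range. A few incorrect labels at another state then reverse the comparison. The symmetrization step is the basic identity of Stein's method of exchangeable pairs~\cite{stein}.

\begin{proof}
Let $c=\min\{\omega,\sqrt{M\delta}\}$. Take the finite family $\mathcal F$ and the random pair $(p,q)$ from Lem.~\ref{lem:pair}. Let $\Pi$ contain all policies that use a member of $\mathcal F$ at each of the states $1$ and $2$. These choices do not depend on $\phi$.

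Define the range of the loss at state $s$ by
\[
R_s=\max_{p',q'\in\mathcal F}\ \max_{a,b}\ \big[\phi(s,p',a,b)-\phi(s,q',a,b)\big]\in[0,\infty).
\]
Relabel the states so that $R_1\le R_2$. For each $(a,b)$, subtract from $\phi(1,\cdot,a,b)$ the midpoint of its range over $\mathcal F$. The resulting function $\psi(\cdot,a,b)$ satisfies $|\psi|\le R_1/2$ on $\mathcal F$. The excess loss of $q$ over $p$ on ideal pairs at state $1$ is
\[
G_\phi(p,q)=\sum_{a,b}p(a)q(b)\big[\psi(q,a,b)-\psi(p,a,b)\big].
\]
Let $\xi_q=\E[p\mid q]-q$. Exchange $p$ and $q$ in the second term, and then condition on $q$. This gives
\begin{align*}
\E\,G_\phi(p,q)
&=\E\sum_{a,b}\big[p(a)q(b)-q(a)p(b)\big]\psi(q,a,b)\\
&=\E\sum_{a,b}\big[\xi_q(a)q(b)-q(a)\xi_q(b)\big]\psi(q,a,b)
\ \le\ R_1\,\E\|\xi_q\|_1\ \le\ \delta R_1 .
\end{align*}
Fix a realization $(p_1,q_1)$ with $G_\phi(p_1,q_1)\le\delta R_1$. Also fix $p_2,q_2\in\mathcal F$ and $(a_2,b_2)$ with $\phi(2,p_2,a_2,b_2)-\phi(2,q_2,a_2,b_2)=R_2$.

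Consider the absorbing instance with $d_0=d_{\mathrm{pref}}=(1-\delta,\delta)$, $\pi_h(\cdot\mid s)=p_s$ and $\pi_n(\cdot\mid s)=q_s$. Use ideal pairs at state $1$ and the single pair $(a_2,b_2)$ at state $2$. Both assumptions hold, $\ddist=0$ and $\dpref\le\delta$. Moreover,
\[
\mathcal L_\phi(\pi_n)-\mathcal L_\phi(\pi_h)\le(1-\delta)\delta R_1-\delta R_2\le0 .
\]
Finally, Eq.~\eqref{eq:absorb} gives $\Delta(\pi_n)\ge(1-\delta)\TV(p_1,q_1)\ge c/8$.
\end{proof}

\begin{lemma}[A Distant Pair with Small Drift]\label{lem:pair}
Let $M,\delta>0$ and $c=\min\{\omega,\sqrt{M\delta}\}$. There is a finite family $\mathcal F$ of positive distributions on a finite set, each with logarithm of oscillation at most $M$, and a random pair $(p,q)\in\mathcal F^2$ such that $(p,q)$ and $(q,p)$ have the same law and, in every realization,
\[
\TV(p,q)\ge c/4,\qquad\big\|\E[p\mid q]-q\big\|_1\le\delta .
\]
\end{lemma}

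\begin{proofsketch}
Arrange the action probabilities on geometric levels and swap actions between adjacent levels. If the same mass moves across every boundary, the expected changes cancel on all levels except the top and the bottom.
\end{proofsketch}

\begin{proof}
Choose a rational $t\in[c/4,c/3]$, and set $\lambda=(1+t)/(1-t)$. Since $t\le\omega$, we have $\log\lambda\le M$. Since $t\le1/3$, we also have $\log\lambda\le2t/(1-t^2)\le9t/4$. Thus $m=\lfloor M/\log\lambda\rfloor$ is at least one, and
\begin{equation}\label{eq:levels}
m\ge\frac M{2\log\lambda}\ge\frac{2M}{9t} .
\end{equation}
As $\lambda$ is rational, there are positive integers $n_0,\dots,n_{m-1}$ with $n_i\propto\lambda^{-i}$. Let $x_i=x_0\lambda^i$ for $0\le i\le m$, with $x_0$ chosen so that $\sum_{i<m}n_i(x_i+x_{i+1})=1$. The $m$ summands are equal, and $x_{i+1}-x_i=t(x_i+x_{i+1})$. Therefore
\begin{equation}\label{eq:flux}
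n_i(x_{i+1}-x_i)=t/m\qquad(0\le i<m).
\end{equation}

Form the action set from disjoint pairs, with $n_i$ pairs of type $i$. On a pair of type $i$, let $q^\circ$ have values $(x_i,x_{i+1})$ and let $p^\circ$ have values $(x_{i+1},x_i)$. Both are probability distributions whose logarithms have oscillation $m\log\lambda\le M$. By Eq.~\eqref{eq:flux}, their distance is $t\ge c/4$.

Let $\mathcal F$ consist of all permutations of $q^\circ$. Obtain $(p,q)$ by applying one uniformly random permutation of the actions to both $p^\circ$ and $q^\circ$. The permutation that swaps every pair exchanges $p^\circ$ and $q^\circ$. Hence $(p,q)$ and $(q,p)$ have the same law.

Condition on $q$. The law of $p$ is invariant under permutations within the level sets $\{a:q(a)=x_i\}$, so $\E[p\mid q]-q$ is constant on each level set. For $0<i<m$, the sum of $p-q$ over level $i$ is
\[
n_i(x_{i+1}-x_i)-n_{i-1}(x_i-x_{i-1})=0 .
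\]
The sum is $t/m$ on level $0$ and $-t/m$ on level $m$. With Eq.~\eqref{eq:levels}, we conclude that
\[
\big\|\E[p\mid q]-q\big\|_1=\frac{2t}m\le\frac{9t^2}M\le\frac{c^2}M\le\delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:median}}\label{app:median}

\begin{proof}
Lem.~\ref{lem:median} supplies Eqs.~\eqref{eq:witness} and~\eqref{eq:balance}. We use the first to bound the expected gains from below, and Lem.~\ref{lem:gain} to bound the total gains from above.

Let $\bar g_{k,j}$ be the expectation of $g_{k,j}$ given the history before round $k$. This history determines $\hat\pi_k$ and $f_{k,j}$. Each negative has law $\hat\pi_k(\cdot\mid s)$, so
\begin{align*}
\bar g_{k,j}
&=\E_{s\sim d_k}\Big[\E_{a\sim\tilde\pi_k(\cdot\mid s)}f_{k,j}(s,a)-\E_{a\sim\hat\pi_k(\cdot\mid s)}f_{k,j}(s,a)\Big]\\
&\ge D_k(\pi^j,\hat\pi_k)-D_k(\pi^j,\tilde\pi_k)\\
&\ge D_k(\pi_h,\hat\pi_k)-D_k(\pi_h,\tilde\pi_k)-2D_k(\pi^j,\pi_h).
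\end{align*}
The first inequality uses Eq.~\eqref{eq:witness} and $0\le f_{k,j}\le1$. The second uses the triangle inequality twice.

Lem.~\ref{lem:shift} with $c=1$ gives $\Delta(\hat\pi_k)\le D_k(\pi_h,\hat\pi_k)+\TV(d_{\hat\pi_k},d_k)$. The gap of the mixture is the average of these gaps. Thus, for every $j$,
\begin{equation}\label{eq:master}
\Delta(\hat\pi)\le\bar\delta_++\bar\delta_{\mathrm{dist}}+\frac2K\sum_kD_k(\pi^j,\pi_h)+\frac1K\sum_k\bar g_{k,j} .
\end{equation}
If $\pi_h=\pi^j$, taking expectations and using Lem.~\ref{lem:gain} proves the second claim.

For the first claim, apply Lem.~\ref{lem:standard}(iii) and a union bound. With probability at least $1-\zeta$, every $j$ satisfies
\[
\sum_k\bar g_{k,j}\le\sum_kg_{k,j}+\sqrt{2K\log(N/\zeta)}\le3\sqrt{K\log(N/\zeta)} .
\]
On this event, use Eq.~\eqref{eq:master} with the index that attains $\alpha$.
\end{proof}

\begin{lemma}[A Median with Balanced Tests]\label{lem:median}
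Let $p_1,\dots,p_N$ be probability densities, $N\ge2$, and let $w_j>0$ sum to one. There are a probability density $q$ and functions $f_j:\mathcal A\to[0,1]$ such that $\sum_jw_jf_j$ is constant and $\int f_j(p_j-q)=\TV(p_j,q)$ for every $j$. If the densities and weights depend measurably on a parameter, so do $q$ and the $f_j$.
\end{lemma}

\begin{proof}
For each action $a$, order the indices by decreasing $p_j(a)$, breaking ties by index. In this order, divide $[0,1]$ into consecutive intervals $I_j(a)$ of lengths $w_j$.

Let $0=c_0<\dots<c_m=1$ be the distinct subset sums of the weights, and note that $m\ge2$. Each cell $(c_{i-1},c_i)$ lies in exactly one $I_j(a)$. For that $j$, put $Y_i(a)=p_j(a)$. Then
\[
\max_jp_j=Y_1\ge\dots\ge Y_m=\min_jp_j,\qquad N\ge\int Y_1\ge1\ge\int Y_m .
\]
Take the least $i\in\{1,\dots,m-1\}$ with $\int Y_{i+1}\le1$. Then $\int Y_i\ge1$. Let $q$ be the convex combination of $Y_i$ and $Y_{i+1}$ with integral one, taking $q=Y_i$ if both integrals equal one. Define
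\[
f_j(a)=\frac{|I_j(a)\cap[0,c_i]|}{w_j} .
\]
We have $\sum_jw_jf_j(a)=c_i$ for every $a$.

If $p_j(a)>q(a)\ge Y_{i+1}(a)$, then $I_j(a)$ precedes the interval containing $(c_i,c_{i+1})$, so $f_j(a)=1$. If $p_j(a)<q(a)\le Y_i(a)$, then $I_j(a)$ follows the interval containing $(c_{i-1},c_i)$, so $f_j(a)=0$. Hence $\int f_j(p_j-q)=\int(p_j-q)_+=\TV(p_j,q)$. The construction uses only integration, arithmetic and finitely many comparisons, so it is measurable.
\end{proof}

\begin{lemma}[No Test Gains Much]\label{lem:gain}
For every realization of the data and every $j$, $\sum_kg_{k,j}\le\sqrt{2K\log N}$.
\end{lemma}

\begin{proof}
This is the usual potential argument for exponential weights~\cite{plg}. Eq.~\eqref{eq:balance} gives $\sum_jw_{k,j}g_{k,j}=0$. For $g\in[-1,1]$, convexity gives $e^{\eta g}\le\cosh\eta+g\sinh\eta$. Let $W_k=\sum_j\exp(\eta\sum_{i<k}g_{i,j})$. Then $W_1=N$ and
\[
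\frac{W_{k+1}}{W_k}=\sum_jw_{k,j}e^{\eta g_{k,j}}\le\cosh\eta\le e^{\eta^2/2} .
\]
Therefore $\eta\sum_kg_{k,j}\le\log W_{K+1}\le\log N+K\eta^2/2$. Substituting $\eta$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
Let $t=\min\{1/2,\sqrt{\log N/(8K)}\}$. The states are a special state $s_\circ$ and the points $x$ of the cube $\{\pm1\}^N$. All are absorbing. The actions are $b_1,\dots,b_N$ and the two signs $\pm1$. The initial distribution gives mass $\delta$ to $s_\circ$ and is otherwise uniform on the cube.

In instance $j$, the expert plays $b_j$ at $s_\circ$. At $x$, it plays $x_j$ with probability $\frac12+t$ and $-x_j$ otherwise. The reward is $U$ for $b_j$ at $s_\circ$ and for $x_j$ at $x$, and is zero otherwise. Thus \eqref{as:U} holds.

Each batch is one independent pair. With probability $\delta_1$, it is $(s_\circ,+1)$. Otherwise it is a uniform point of the cube with a label drawn from the expert. This gives $\bar\delta_+=\delta_1$ and $\bar\delta_{\mathrm{dist}}=\delta_2$.

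Since the states are absorbing, a mixture has the same value as its statewise average. We may therefore assume that the output is a policy. Let $F(x)=\hat\pi(+1\mid x)-\hat\pi(-1\mid x)$. Then $\hat\pi(x_j\mid x)\le(1+x_jF(x))/2$, so the gap in instance $j$ satisfies
\begin{equation}\label{eq:gapj}
\Delta_j(\hat\pi)\ge\delta+(1-\delta)t-y_j,\qquad
y_j=\delta\,\hat\pi(b_j\mid s_\circ)+\frac{1-\delta}2\,\E_x[x_jF(x)] .
\end{equation}
The coordinates $x_j$ are orthonormal under the uniform law, and $|F|\le1$. Bessel's inequality and the triangle inequality give $\|y\|_2\le\delta+(1-\delta)/2\le1$.

Let $P_j$ be the joint law of the data and the learner's randomness in instance $j$. Let $P_0$ be the corresponding law when labels on the cube are independent fair signs. The likelihood ratio $\Lambda_j=dP_j/dP_0$ is the product of $1+2ta^+x_j$ over the observed pairs $(x,a^+)$ on the cube. Hence
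\[
\E_0\Lambda_j^2\le(1+4t^2)^K\le e^{4Kt^2}\le\sqrt N .
\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
\frac1N\sum_j\E_jy_j=\frac1N\E_0\sum_j\Lambda_jy_j
\le\frac1N\Big(\sum_j\E_0\Lambda_j^2\Big)^{1/2}\le N^{-1/4} .
\]
Taking expectations in Eq.~\eqref{eq:gapj} and averaging over $j$ proves the theorem.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Standard Inequalities]\label{lem:standard}
Let $P,Q$ be probability distributions.
\begin{enumerate}
\item[(i)] For bounded measurable $f$, $|\E_Pf-\E_Qf|\le\osc(f)\,\TV(P,Q)$.
\item[(ii)] (Pinsker) $\KL(P\|Q)\ge2\TV(P,Q)^2$.
\item[(iii)] (Hoeffding--Azuma) Let $g_1,\dots,g_K\in[-1,1]$ be adapted to a filtration $(\mathcal H_k)$. For $x>0$, the probability that $\sum_k(\E[g_k\mid\mathcal H_{k-1}]-g_k)>x$ is at most $e^{-x^2/(2K)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), subtract the midpoint of the range of $f$ and apply H\"older's inequality. For (ii) and (iii), see~\cite[Appendix A]{plg}.
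\end{proof}

\begin{lemma}[From Action Error to Performance]\label{lem:shift}
Assume \eqref{as:U}. Let $\pi$ be a policy for which $T(s)=\TV(\pi_h(\cdot\mid s),\pi(\cdot\mid s))$ is at most $c$ at every state. For every state distribution $d$,
\[
\Delta(\pi)\le\E_{d_\pi}T\le\min\big\{c,\ \E_dT+c\,\TV(d_\pi,d)\big\}.
\]
\end{lemma}

\begin{proof}
As in~\cite{ppl}, we start from the performance difference lemma~\cite[Lemma 6.1]{kakade}:
\[
J(\pi_h)-J(\pi)=\frac1{1-\gamma}\,\E_{s\sim d_\pi}
\Big[\E_{a\sim\pi_h(\cdot\mid s)}Q^*(s,a)-\E_{a\sim\pi(\cdot\mid s)}Q^*(s,a)\Big].
\]
By Lem.~\ref{lem:standard}(i), the bracket is at most $U\,T(s)$. This gives the first inequality. The second follows from $0\le T\le c$ and another application of Lem.~\ref{lem:standard}(i).
\end{proof}

\end{document}
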